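# Sharp Fluctuation Bounds for an Inertial Viscosity Forward-backward Algorithm with a Linesearch for Convex Minimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chumpungam, Sarnmeta and Suantai proved that an inertial viscosity forward-backward algorithm with a linesearch converges strongly to a minimizer of a sum of two convex functions, provided that its step sizes stay away from zero. No rate of convergence is valid for all such problems. We show that, in the same setting, the number of large moves of the iterates has a uniform bound. Suppose that the viscosity mapping is a $c$-contraction, the viscosity parameters are of order $1/n$, and the inertial terms have a nonincreasing summable bound. Then the squares of $N$ successive increments of any subsequence add up to $O(N^{(2/\pi)\arcsin c})$, so there are $O(\varepsilon^{-\pi/\arccos c})$ fluctuations of size $\varepsilon$. If the viscosity mapping is a gradient, these bounds become $O(1)$ and $O(\varepsilon^{-2})$. Under the original hypotheses alone, the same inequality holds along all sufficiently sparse subsequences, which strengthens the strong convergence theorem. Convex quadratic examples show that these orders are optimal.

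*2020 Mathematics Subject Classification.* 47J25, 65K05, 90C25.

*Key words and phrases.* convex minimization, forward-backward algorithm, linesearch, viscosity approximation, fluctuations, metastability.

## 1. Introduction

Regularized models in data classification and signal recovery often take the form

$$\min_{x\in H}\ \Phi(x):=f(x)+g(x),\tag{1.1}$$

where $H$ is a real Hilbert space, $f$ and $g$ are convex, and $f$ is differentiable. The *forward-backward algorithm* iterates the mapping

$$T_\gamma x=\operatorname{prox}_{\gamma g}(x-\gamma\nabla f(x)),$$

and its classical step size depends on a Lipschitz constant of $\nabla f$.

In 2016, Bello Cruz and Nghia [2] selected $\gamma$ by a linesearch. They obtained weak convergence under the following assumptions.

A1. $f,g:H\to\mathbb R\cup\{+\infty\}$ are proper, convex and lower semicontinuous, and $\operatorname{dom}g\subseteq\operatorname{dom}f$.

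A2. $f$ is differentiable on an open neighborhood of $\operatorname{dom}g$, and $\nabla f$ is bounded and uniformly continuous on each bounded subset of $\operatorname{dom}g$.

Kankam et al. [11] gave a two-step linesearch, and Suantai et al. [21] combined a linesearch with inertia and the viscosity method [18, 22]. In 2023, Chumpungam, Sarnmeta and Suantai [4] proposed the scheme below. Here $\operatorname{dom}g$ is closed, so that the projection onto it exists, and $F:\operatorname{dom}g\to\operatorname{dom}g$ is a contraction with constant $c\in[0,1)$.

**Linesearch 1** ([4, Linesearch 3]). Given $z\in\operatorname{dom}g$, return the largest $\gamma\in\{\sigma,\sigma\theta,\sigma\theta^2,\dots\}$ for which $w=T_\gamma z$ and $v=T_\gamma w$ satisfy

$$\begin{aligned}\gamma\big(\|\nabla f(v)-\nabla f(w)\|+\|\nabla f(w)-\nabla f(z)\|\big)&\le2\delta\big(\|v-w\|+\|w-z\|\big),\\ \gamma\|\nabla f(w)-\nabla f(z)\|&\le4\delta\|w-z\|.\end{aligned}\tag{1.2}$$

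Such a $\gamma$ exists under A1 and A2 by [4, Lemma 3.6].

**Algorithm 1** ([4, Algorithm 3]). Choose $x_0,x_1\in\operatorname{dom}g$, $\delta\in(0,\frac18)$, $\sigma>0$, $\theta\in(0,1)$, $\mu\ge0$, $\tau_n>0$, $\zeta_n\in(0,1)$ and $\alpha_n\in[0,1]$. For $n\ge1$, compute

$$\begin{cases}y_n=P_{\operatorname{dom}g}\big(x_n+\beta_n(x_n-x_{n-1})\big),\\ z_n=(1-\zeta_n)y_n+\zeta_nF(y_n),\\ w_n=T_{\gamma_n}z_n,\qquad v_n=T_{\gamma_n}w_n,\\ x_{n+1}=(1-\alpha_n)w_n+\alpha_nv_n,\end{cases}$$

where $\gamma_n$ is the output of Linesearch 1 at $z_n$ and $\beta_n=\min\{\mu,\tau_n/\|x_n-x_{n-1}\|\}$, with $\tau_n/0=+\infty$.

**Theorem A** ([4, Theorem 3.1]). *Assume A1 and A2, and let the solution set $S_*$ of (1.1) be nonempty. Suppose that*

C1. *$\zeta_n\to0$ and $\sum_n\zeta_n=+\infty$,*

C2. *$\gamma_n\ge\gamma$ for some $\gamma>0$ and all $n$,*

C3. *$\tau_n/\zeta_n\to0$.*

*Then $\{x_n\}$ converges strongly to the point $x^*=P_{S_*}F(x^*)$.*

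This convergence can be arbitrarily slow. For $H=\mathbb R$, $f=0$, $g=\kappa|\cdot|$, $F\equiv1$ and $x_0=x_1=1$, we have $x^*=0$, while each fixed iterate tends to $1$ as $\kappa\downarrow0$. Known rates for related methods accordingly concern function values or residuals, or require an error bound [15, 17, 20].

One can still ask how often the iterates move by a given amount. A sequence has *$N$ fluctuations of size $\varepsilon$* if there are indices $l_1<n_1\le l_2<n_2\le\dots\le l_N<n_N$ with $\|x_{n_i}-x_{l_i}\|\ge\varepsilon$ for every $i$. Jones, Ostrovskii and Rosenblatt [10] proved that the ergodic averages of a linear nonexpansive operator on $H$ have bounded quadratic variation, and hence $O(\varepsilon^{-2})$ fluctuations; see also [1]. These averages are the linear case of Halpern's iteration [7].

For nonlinear iterations, the closest results known to us are rates of *metastability*, which bound the waiting time for a long stretch of nearly equal iterates. Kohlenbach [12] obtained them for Halpern's iteration, and Kohlenbach and Pinto [13] transferred them to viscosity methods. In general, such a rate is weaker than a fluctuation bound [14].

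Our objective is to find the optimal fluctuation bound for Algorithm 1. Put

$$D=\|x_1-x^*\|+\|x^*-F(x^*)\|+\sup_n\frac{\tau_n}{\zeta_n},\qquad \rho=\begin{cases}0,&\text{if $F$ is a gradient},\\ \frac2\pi\arcsin c,&\text{otherwise}.\end{cases}\tag{1.3}$$

We prove the inequality

$$\sum_{i=1}^N\|x_{n_i}-x_{n_{i-1}}\|^2\le CD^2N^{\rho}.\tag{1.4}$$

Under the hypotheses of Theorem A, it holds whenever the indices are far enough apart. It holds for all increasing indices if, in addition, $\zeta_n$ is of order $1/n$ and $\tau_n$ has a nonincreasing summable majorant, as in the experiments of [4]. The constant and the required separation depend on the problem only through $c$ and $\gamma$. We also show that the exponent $\rho$ is attained, and that the separation cannot be omitted when $\zeta_n=(n+1)^{-r}$ with $0<r<1$.

## 2. Preliminaries

We write $A=I-F$ and $m=1-c$. For $x,y\in\operatorname{dom}g$,

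$$\langle Ax-Ay,x-y\rangle\ge m\|x-y\|^2,\qquad\|Ax-Ay\|\le2\|x-y\|.\tag{2.1}$$

We call $F$ a *gradient* if it agrees on $\operatorname{dom}g$ with the gradient of a function differentiable near $\operatorname{dom}g$. Constant mappings and $F=cI$ are examples. In this case $A=\nabla h$ for some $h$, and integrating (2.1) along segments gives

$$h(y)-h(x)\ge\langle Ax,y-x\rangle+\tfrac m2\|y-x\|^2.\tag{2.2}$$

Given $G:\mathbb N\to\mathbb N$, we call indices $n_0<n_1<\cdots$ *$G$-separated* if $n_i\ge G(n_{i-1})$ for all $i\ge1$.

The first lemma is the usual estimate for one forward-backward step; compare [2, 4].

**Lemma 2.1.** *Assume A1 and A2. If $y,z\in\operatorname{dom}g$, $\gamma>0$ and $w=T_\gamma z$, then*

$$\|w-y\|^2\le\|z-y\|^2-2\gamma[\Phi(w)-\Phi(y)]-\|w-z\|^2+2\gamma\|\nabla f(w)-\nabla f(z)\|\|w-z\|.$$

*Proof.* The optimality condition for $w$ and the convexity of $f$ give

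$$g(y)\ge g(w)+\langle\gamma^{-1}(z-w)-\nabla f(z),y-w\rangle,$$

$$f(y)\ge f(w)+\langle\nabla f(w),z-w\rangle+\langle\nabla f(z),y-z\rangle.$$

Add these and use $2\langle z-w,y-w\rangle=\|w-z\|^2+\|w-y\|^2-\|z-y\|^2$. □

**Lemma 2.2** ([8]). *Let $q>1$ and let $\{e_j\}_{j\in\mathbb Z}$ be nonnegative. Let $e_j^*$ be the supremum of its averages over the finite intervals of $\mathbb Z$ that contain $j$. Then $\sum_j(e_j^*)^q\le C_q\sum_je_j^q$, where $C_q$ depends only on $q$.*

The proof of the next lemma starts with a one-sided form of the reverse Hölder argument of Gehring [6].

**Lemma 2.3.** *Let $X_0,\dots,X_L\in H$, $e_0,\dots,e_L>0$ and $K\ge1$ satisfy*

$$\|X_n-X_l\|^2+\sum_{j=l+1}^ne_j\le K(n-l)e_l\qquad(0\le l<n\le L).\tag{2.3}$$

*Then $\sum_i\|X_{n_i}-X_{n_{i-1}}\|^2\le C_KLe_0$ for all increasing indices $n_i$, where $C_K$ depends only on $K$.*

*Proof.* Let $q=2K/(2K-1)$. For $t\ge e_0$, the set $\{j:e_j>t\}$ splits into maximal runs $\{l+1,\dots,n\}$, each with $e_l\le t$. By (2.3),

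$$\sum_{e_j>t}e_j\le Kt\,\#\{j:e_j>t\}.$$

Multiply by $(q-1)t^{q-2}$ and integrate over $t\ge e_0$. Since $K(q-1)/q=\frac12$, we obtain

$$\sum_{j=1}^Le_j^q-e_0^{q-1}\sum_{j=1}^Le_j\le\frac12\sum_{j=1}^Le_j^q.$$

Also $\sum_{j=1}^Le_j\le KLe_0$ by (2.3). Therefore $\sum_{j=1}^Le_j^q\le2KLe_0^q$.

Set $e_j=e_0$ for $-L\le j<0$ and $e_j=0$ for $|j|>L$. Lemma 2.2 and Hölder's inequality give $\sum_{j=1}^Le_j^*\le C_K'Le_0$.

Now let $0\le n<n+d\le L$. The minimum of $e_j$ over $n-d\le j\le n$ is attained at some $l\ge0$. Averaging over $[n-d,n+d]$ shows that $e_j^*\ge e_l/2$ for $n<j\le n+d$. Hence

$$\|X_{n+d}-X_n\|^2\le2\|X_{n+d}-X_l\|^2+2\|X_n-X_l\|^2\le6Kde_l\le12K\sum_{j=n+1}^{n+d}e_j^*.$$

Summing over the increments proves the lemma. □

## 3. Main results

Throughout this section, A1 and A2 hold, $\operatorname{dom}g$ is closed and $S_*\ne\emptyset$. The numbers $D$ and $\rho$ are those of (1.3). Unless stated otherwise, $C$ is a positive constant that depends only on $c$ and $\delta$ and may change from line to line.

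We begin with the inequality that produces the exponent. It is a nonlinear relative of Feischl's quasi-orthogonality estimate for Galerkin solutions of linear problems on nested subspaces [5]. The proof borrows two ideas from the theory of nonsymmetric Dirichlet forms [16]: the sector condition, and the decrease of energy under contractions.

**Lemma 3.4.** *Let $u_0,\dots,u_N\in\operatorname{dom}g$ satisfy*

$$\langle Au_k,u_j-u_k\rangle\ge0\qquad(0\le k<j\le N),\tag{3.1}$$

*and put $R=\|Au_N\|\max_k\|u_k-u_N\|$. Then*

$$\sum_{k=1}^N\langle Au_k,u_k-u_{k-1}\rangle\le CRN^\rho.$$

*Proof.* Let

$$U=\sum_{k=0}^{N-1}\|u_{k+1}-u_k\|^2,\qquad V=\sum_{k=0}^{N-1}\langle Au_k,u_{k+1}-u_k\rangle\ge0.$$

By (2.1), the sum in question is at most $V+2U$. If $F$ is a gradient, then (2.2) gives

$$V+\tfrac m2U\le h(u_N)-h(u_0)\le\langle Au_N,u_N-u_0\rangle\le R,$$

which proves the claim.

Otherwise $0<c<1$. Put $\nu=1-\rho\in(0,1)$, so that $\cos(\pi\nu/2)=c$. The binomial series gives

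$$\psi(\omega):=(1-e^{i\omega})^\nu=\sum_{r\ge1}q_r(1-e^{ir\omega}),\qquad q_r=\frac\nu r\prod_{j=1}^{r-1}\Big(1-\frac\nu j\Big)>0.$$

Here $q_1=\nu$ and

$$\sum_{r>k}q_r=\prod_{j=1}^k\Big(1-\frac\nu j\Big)\le(k+1)^{-\nu}\qquad(k\ge0).\tag{3.2}$$

For $0<|\omega|\le\pi$, we have $\operatorname{Re}\psi=|\psi|\cos(\nu(\pi-|\omega|)/2)$. This cosine is concave in $|\omega|\in[0,\pi]$, with end values $c$ and $1$. It is therefore at least $c+m|\omega|/\pi$. Since $|\omega|\ge|1-e^{i\omega}|$ and $|\psi|\ge\frac12|1-e^{i\omega}|$, it follows that

$$c|\psi(\omega)|\le\operatorname{Re}\psi(\omega)-\frac m{2\pi}|1-e^{i\omega}|^2.\tag{3.3}$$

For finitely supported sequences $X,Y:\mathbb Z\to H$, define

$$\mathcal E(Y,X)=\sum_{k\in\mathbb Z}\sum_{r\ge1}q_r\langle Y_k,X_k-X_{k+r}\rangle.$$

Expanding the squares shows that

$$\mathcal E(X,X)=\frac12\sum_{k,r}q_r\|X_k-X_{k+r}\|^2.\tag{3.4}$$

Put $\widehat X(\omega)=\sum_kX_ke^{ik\omega}$, with values in the complexification of $H$. By Parseval's identity,

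$$\mathcal E(Y,X)=\int_{-\pi}^\pi\psi\,\langle\widehat Y,\widehat X\rangle\frac{d\omega}{2\pi},\qquad\mathcal E(X,X)=\int_{-\pi}^\pi\operatorname{Re}\psi\,\|\widehat X\|^2\frac{d\omega}{2\pi}.$$

Now set $u_k=u_N$ for every integer $k\notin[0,N]$, and take

$$X_k=u_k-u_N,\qquad Y_k=F(u_k)-F(u_N).$$

By (3.4), $\mathcal E(Y,Y)\le c^2\mathcal E(X,X)$. Together with (3.3), this yields

$$\begin{aligned}\mathcal E(Y,X)&\le\int_{-\pi}^\pi c|\psi|\Big(\frac{\|\widehat Y\|^2}{2c^2}+\frac{\|\widehat X\|^2}2\Big)\frac{d\omega}{2\pi}\\&\le\frac{\mathcal E(Y,Y)}{2c^2}+\frac{\mathcal E(X,X)}2-\frac m{4\pi}\sum_k\|X_{k+1}-X_k\|^2\\&\le\mathcal E(X,X)-\frac m{4\pi}U.\end{aligned}$$

On the other hand, $X_k-Y_k=Au_k-Au_N$ vanishes unless $0\le k<N$. Moreover, $\sum_{k=0}^{N-1}(X_k-X_{k+r})=\sum_{0\le k<r}X_k$. Using (3.1) and (3.2), we get

$$\begin{aligned}\mathcal E(X-Y,X)&=-\sum_{k=0}^{N-1}\sum_{r\ge1}q_r\langle Au_k,u_{k+r}-u_k\rangle-\sum_{k=0}^{N-1}\Big(\sum_{r>k}q_r\Big)\langle Au_N,X_k\rangle\\&\le-\nu V+\frac{RN^\rho}\rho.\end{aligned}$$

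Thus $\frac m{4\pi}U+\nu V\le RN^\rho/\rho$, and the lemma follows. □

Replace $f$, $g$, $F$ and $\tau_n$ by $D^{-2}f(D\,\cdot)$, $D^{-2}g(D\,\cdot)$, $D^{-1}F(D\,\cdot)$ and $\tau_n/D$, and divide the initial points by $D$. This divides all iterates by $D$ and leaves $\beta_n$ and $\gamma_n$ unchanged. We therefore assume $D=1$ in the next three lemmas and in the proof of Theorem 3.1. Put

$$B=\{y\in\operatorname{dom}g:\|y-x^*\|\le1/m\}.$$

For $\lambda>0$, let $u_\lambda$ be the fixed point of the contraction $\operatorname{prox}_{\lambda\Phi}\circ F$. This is the implicit curve of Browder type [3, 18]. It satisfies

$$\lambda[\Phi(x)-\Phi(u_\lambda)]+\langle Au_\lambda,x-u_\lambda\rangle\ge0\qquad(x\in\operatorname{dom}g).\tag{3.5}$$

For a compact interval $J\subset(0,\infty)$, define

$$\Omega(J)=\sup\{\langle Au_{\lambda'},u_{\lambda'}-u_\lambda\rangle:\lambda,\lambda'\in J,\ \lambda\le\lambda'\}.$$

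**Lemma 3.5.** *The curve $u_\lambda$ lies in $B$ and has the following properties.*

(i) *If $\lambda\le\lambda'$ belong to $J$, then*

$$\Phi(u_{\lambda'})\le\Phi(u_\lambda),\qquad0\le\langle Au_\lambda,u_{\lambda'}-u_\lambda\rangle\le\Omega(J),\qquad m\|u_{\lambda'}-u_\lambda\|^2\le\Omega(J).$$

(ii) *If $\max J_i\le\min J_{i+1}$ for $1\le i<N$, then $\sum_{i=1}^N\Omega(J_i)\le CN^\rho$. In particular,*

$$\sum_{i=1}^N\|u_{s_i}-u_{s_{i-1}}\|^2\le CN^\rho\qquad(0<s_0\le\dots\le s_N).$$

(iii) *$u_\lambda\to x^*$ as $\lambda\to\infty$.*

*Proof.* Taking $x=x^*$ in (3.5) gives $\langle Au_\lambda,x^*-u_\lambda\rangle\ge0$. By (2.1), $m\|u_\lambda-x^*\|\le\|Ax^*\|\le1$, so $u_\lambda\in B$.

(i) Add (3.5) for $(\lambda,x=u_{\lambda'})$ and for $(\lambda',x=u_\lambda)$. This gives

$$(\lambda'-\lambda)[\Phi(u_\lambda)-\Phi(u_{\lambda'})]\ge m\|u_{\lambda'}-u_\lambda\|^2.$$

Hence $\Phi(u_{\lambda'})\le\Phi(u_\lambda)$, and (3.5) shows that $\langle Au_\lambda,u_{\lambda'}-u_\lambda\rangle\ge0$. The upper bounds follow because, by (2.1),

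$$\langle Au_\lambda,u_{\lambda'}-u_\lambda\rangle+m\|u_{\lambda'}-u_\lambda\|^2\le\langle Au_{\lambda'},u_{\lambda'}-u_\lambda\rangle.$$

(ii) Choose two parameters in each $J_i$. By (i), the corresponding $2N$ points of the curve, listed by increasing parameter, satisfy (3.1). All terms of the sum in Lemma 3.4 are nonnegative, and $R\le C$. Apply that lemma and take the supremum over the chosen parameters. For the second assertion, take $J_i=[s_{i-1},s_i]$ and use (i).

(iii) Since $\rho<1$, part (ii) shows that $u_\lambda$ is Cauchy as $\lambda\to\infty$. Let $\bar u$ be its limit. For $y\in S_*$, (3.5) gives

$$0\le\lambda[\Phi(u_\lambda)-\Phi(y)]\le\langle Au_\lambda,y-u_\lambda\rangle.$$

The right side is bounded, so $\bar u\in S_*$ by lower semicontinuity. In the limit we also obtain $\langle A\bar u,y-\bar u\rangle\ge0$. Thus $\bar u=P_{S_*}F(\bar u)$, that is, $\bar u=x^*$. □

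We now turn to the iterates. Define

$$\lambda_n=\frac{(1+\alpha_n)\gamma_n}{\zeta_n},\qquad\eta_n=\zeta_n+\frac{\tau_n/\zeta_n}{\sup_j\tau_j/\zeta_j}.$$

The sequence $\{\eta_n\}$ is unaffected by the rescaling, and $\zeta_n^2+\tau_n\le\zeta_n\eta_n$ because $D=1$.

**Lemma 3.6.** *For all $n\ge1$ we have $x_n\in B$, and for every $y\in B$,*

$$\begin{aligned}\|x_{n+1}-y\|^2\le{}&\|x_n-y\|^2+C\zeta_n\eta_n\\&-2\zeta_n\big\{\lambda_n[\Phi(x_{n+1})-\Phi(y)]+\langle Ax_{n+1},x_{n+1}-y\rangle\big\}.\end{aligned}\tag{3.6}$$

*Proof.* Write $\alpha=\alpha_n$, $t=\|w_n-z_n\|$, $s=\|v_n-w_n\|$ and

$$t'=\gamma_n\|\nabla f(w_n)-\nabla f(z_n)\|,\qquad s'=\gamma_n\|\nabla f(v_n)-\nabla f(w_n)\|.$$

By (1.2), $s'+t'\le2\delta(s+t)$ and $t'\le4\delta t$. Apply Lemma 2.1 to both steps and use the convexity of $\|\cdot\|^2$. For $y\in\operatorname{dom}g$, we obtain

$$\begin{aligned}\|x_{n+1}-y\|^2\le{}&\|z_n-y\|^2-2\gamma_n[\Phi(w_n)+\alpha\Phi(v_n)-(1+\alpha)\Phi(y)]\\&-(t^2-2tt')-\alpha(s^2-2ss').\end{aligned}$$

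The convexity of $\Phi$ gives

$$(1+\alpha)\Phi(x_{n+1})\le\Phi(w_n)+\alpha\Phi(v_n)+\alpha^2[\Phi(v_n)-\Phi(w_n)].$$

Lemma 2.1 with $y=z=w_n$ gives $\gamma_n[\Phi(v_n)-\Phi(w_n)]\le ss'-s^2$. Consequently,

$$\|x_{n+1}-y\|^2\le\|z_n-y\|^2-2\zeta_n\lambda_n[\Phi(x_{n+1})-\Phi(y)]-Q,\tag{3.7}$$

where

$$Q=t^2-2tt'+\alpha(s^2-2ss')+2\alpha^2(s^2-ss').$$

We bound $Q$ from below. If $s'\le s$, its last term is nonnegative. Since $2(tt'+ss')\le4\delta(s+t)^2\le8\delta(s^2+t^2)$, we then have

$$Q\ge(1-\alpha)(t^2-2tt')+\alpha(t^2+s^2-2tt'-2ss')\ge(1-8\delta)(t^2+\alpha s^2).$$

If $s'>s$, then $s<(s+t)/4$. Hence $s\le t/3$ and $s'+t'\le t/3$. The negative terms of $Q$ have total size at most $2tt'+4ss'\le2t(t'+s')\le\frac23t^2$, so $Q\ge\frac13t^2+\alpha s^2$. As $\|x_{n+1}-z_n\|\le t+\alpha s$, in both cases

$$Q\ge\frac{1-8\delta}6\|x_{n+1}-z_n\|^2.\tag{3.8}$$

Since $x_n\in\operatorname{dom}g$, we have $\|y_n-x_n\|\le\tau_n$. Taking $y=x^*$ in (3.7) gives

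$$\|x_{n+1}-x^*\|\le\|z_n-x^*\|\le(1-m\zeta_n)\|x_n-x^*\|+\tau_n+\zeta_n\|Ax^*\|.$$

The last two terms add up to at most $\zeta_n$. By induction $x_n\in B$, and therefore $\|Ay_n\|\le C$.

Finally, let $y\in B$. From $z_n=y_n-\zeta_nAy_n$ and (2.1),

$$\begin{aligned}\|z_n-y\|^2&\le\|y_n-y\|^2-2\zeta_n\langle Ay_n,z_n-y\rangle\\&\le\|x_n-y\|^2+C\tau_n-2\zeta_n\langle Ax_{n+1},x_{n+1}-y\rangle+C\zeta_n(\|x_{n+1}-z_n\|+\zeta_n).\end{aligned}$$

Insert this in (3.7). By (3.8) and Young's inequality, $Q$ absorbs the term containing $\|x_{n+1}-z_n\|$ at a cost of $C\zeta_n^2$. This proves (3.6). □

The next lemma compares the iterates with the curve. Its constants do not depend on the length of $J$.

**Lemma 3.7.** *Let $J\subset(0,\infty)$ be a compact interval, $u=u_{\max J}$ and $d_n=\|x_n-u\|$. Define*

$$E_\lambda(x)=\lambda[\Phi(x)-\Phi(u)]+\langle Au,x-u\rangle+\frac m2\|x-u\|^2+\Big(1+\frac2{m^2}\Big)\Omega(J).$$

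*Then $E_\lambda(x)\ge0$ for $\lambda\in J$ and $x\in\operatorname{dom}g$. If $\lambda_n\in J$, then*

$$(1+m\zeta_n)d_{n+1}^2+2\zeta_nE_{\lambda_n}(x_{n+1})\le d_n^2+C\zeta_n(\Omega(J)+\eta_n).\tag{3.9}$$

*If $\lambda_j\in J$ for $l\le j<n$, then*

$$d_n^2\le d_l^2\prod_{j=l}^{n-1}(1+m\zeta_j)^{-1}+C\Big(\Omega(J)+\max_{l\le j\le n}\eta_j\Big).\tag{3.10}$$

*Proof.* By $\Phi(u)\le\Phi(u_\lambda)$, (3.5) and Lemma 3.5(i),

$$\begin{aligned}\lambda[\Phi(x)-\Phi(u)]+\langle Au,x-u\rangle&\ge\langle Au-Au_\lambda,x-u\rangle-\langle Au_\lambda,u-u_\lambda\rangle\\&\ge-\frac m2\|x-u\|^2-\frac2m\|u-u_\lambda\|^2-\Omega(J).\end{aligned}$$

Since $m\|u-u_\lambda\|^2\le\Omega(J)$, we get $E_\lambda(x)\ge0$. Inequality (3.9) follows from (3.6) with $y=u$ and (2.1).

With the constant of (3.9), put $Z=\frac Cm(\Omega(J)+\max_{l\le j\le n}\eta_j)$. Then $(1+m\zeta_j)(d_{j+1}^2-Z)\le d_j^2-Z$ for $l\le j<n$. Iterating gives (3.10). □

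We can now prove the main theorem.

**Theorem 3.1.** *Let $\{x_n\}$ be generated by Algorithm 1, and suppose that C1–C3 hold. Then $x_n\to x^*$, and the following statements hold.*

(I) *There is a nondecreasing function $G:\mathbb N\to\mathbb N$ with $G(n)>n$, depending only on $c,\sigma,\gamma,\{\zeta_n\}$ and $\{\tau_n\}$, such that*

$$\sum_{i=1}^N\|x_{n_i}-x_{n_{i-1}}\|^2\le CD^2N^\rho\tag{3.11}$$

*for every $N\ge1$ and all $G$-separated indices $1\le n_0<\dots<n_N$. Here $C$ depends only on $c$ and $\delta$.*

(II) *Suppose in addition that*

C4. *$a/n\le\zeta_n\le b/n$ for some $a,b>0$ and all $n$, and $\sum_n\sup_{j\ge n}\tau_j<+\infty$.*

*Then (3.11) holds for all indices $1\le n_0<\dots<n_N$, with $C$ depending only on $c,\delta,\sigma,\gamma,\{\zeta_n\}$ and $\{\tau_n\}$.*

*Proof.* We first prove convergence and (I). Let $l(n)$ be the largest $l\in\{1,\dots,n\}$ such that $\prod_{j=l}^{n-1}(1+m\zeta_j)\ge l$. By C1, $l(n)\to\infty$. With all extrema taken over $l(n)\le j\le n$, put

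$$J_n=\Big[\frac\gamma{\max\zeta_j},\frac{2\sigma}{\min\zeta_j}\Big],\qquad r_n=\frac1{l(n)}+\max\eta_j.$$

Then $\min J_n\to\infty$, $0<r_n\le3$ and $r_n\to0$. By C2, $\lambda_j\in J_n$ for $l(n)\le j\le n$. Hence (3.10) gives

$$\|x_n-u_{\max J_n}\|^2\le C(\Omega(J_n)+r_n).\tag{3.12}$$

By Lemma 3.5(iii), $\Omega(J_n)\to0$ and $u_{\max J_n}\to x^*$. Thus $x_n\to x^*$.

Choose a nondecreasing $G$ with $G(n)>n$ such that

$$n'\ge G(n)\quad\Longrightarrow\quad\min J_{n'}\ge\max J_n\ \text{ and }\ r_{n'}\le r_n/2.$$

This choice involves only the listed parameters. For $G$-separated indices, we have $\sum_ir_{n_i}\le6$. With $s_i=\max J_{n_i}$, inequality (3.12) and Lemma 3.5(ii) yield

$$\sum_{i=1}^N\|x_{n_i}-x_{n_{i-1}}\|^2\le3\sum_{i=1}^N\|u_{s_i}-u_{s_{i-1}}\|^2+C\sum_{i=0}^N\big(\Omega(J_{n_i})+r_{n_i}\big)\le CN^\rho.$$

This proves (I).

The proof of (II) has three steps. In it, constants may depend on all the parameters listed in (II).

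**Step 1: distance to the curve on dyadic blocks.** Call a nonnegative sequence *thin* if, for every $N$, any $N$ of its terms with distinct indices add up to at most $CN^\rho$. For $k\ge1$, put

$$W_k=\{2^{k-1},\dots,2^{k+1}\},\qquad I_k=\big[2^{k-2}\gamma/b,\ 2^{k+3}\sigma/a\big],\qquad u^k=u_{\max I_k},$$

$$\Omega_k=\Omega(I_k),\qquad\bar\eta_k=\max_{n\in W_k}\eta_n,\qquad\Delta_k=\|x_{2^{k-1}}-u^k\|^2.$$

We have $\gamma n/b\le\lambda_n\le2\sigma n/a$. So for $n\in W_k$, the number $\lambda_n$ lies in $I_k$, at distance at least $|I_k|/C$ from both endpoints.

The intervals $I_k$ split into a bounded number of families of disjoint intervals. Hence $\{\Omega_k\}$ is thin by Lemma 3.5(ii). By C4 and Cauchy's condensation test, $\{\bar\eta_k\}$ is summable, so it is also thin.

Next, $\sum_{j=2^{k-1}}^{2^k-1}\zeta_j\ge a/2$. By (3.10),

$$\|x_{2^k}-u^k\|^2\le\frac{\Delta_k}{1+ma/2}+C(\Omega_k+\bar\eta_k).$$

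Since $\max I_k\in I_{k+1}$, we also have $m\|u^{k+1}-u^k\|^2\le\Omega_{k+1}$. Young's inequality now gives $\vartheta\in(0,1)$, depending only on $ma$, such that

$$\Delta_{k+1}\le\vartheta\Delta_k+C(\Omega_k+\Omega_{k+1}+\bar\eta_k).$$

Iterating this inequality bounds $\{\Delta_k\}$ by $\{\vartheta^{k-1}\Delta_1\}$ plus a sum of shifts of one thin sequence, with weights $1,\vartheta,\vartheta^2,\dots$. As $\Delta_1\le4/m^2$, the sequence $\{\Delta_k\}$ is thin. Therefore

$$\epsilon_k:=\Delta_k+\Omega_k+\bar\eta_k$$

defines a thin sequence, and (3.10) gives

$$\|x_n-u^k\|^2\le C\epsilon_k\qquad(n\in W_k).\tag{3.13}$$

**Step 2: variation inside one block.** Fix $k$, and let $E_\lambda$ and $d_n$ be as in Lemma 3.7 with $J=I_k$. Put

$$e_j=E_{\lambda_{j-1}}(x_j)+\epsilon_k>0\qquad(2^{k-1}<j\le2^{k+1}).$$

Summing (3.9) over $2^{k-1}\le n<2^k$ gives $\sum_n\zeta_nE_{\lambda_n}(x_{n+1})\le C\epsilon_k$. Hence there is $l_0\in(2^{k-1},2^k]$ with $e_{l_0}\le C\epsilon_k$.

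The function $\lambda\mapsto E_\lambda(x)$ is affine and nonnegative on $I_k$. Its value at a point at distance at least $|I_k|/C$ from both endpoints is at least $1/C$ times its maximum. Consequently,

$$E_{\lambda_j}(x)\le CE_{\lambda_{j'}}(x)\qquad(j,j'\in W_k,\ x\in\operatorname{dom}g).\tag{3.14}$$

Let $l_0\le l\le j<2^{k+1}$, and apply (3.6) at step $j$ with $y=x_l$. The expression in braces equals

$$E_{\lambda_j}(x_{j+1})-E_{\lambda_j}(x_l)+\tfrac m2(d_l^2-d_{j+1}^2)+\langle Ax_{j+1}-Au^k,x_{j+1}-x_l\rangle.$$

By (3.13) and (3.14), this is at least $e_{j+1}-Ce_l$. Since $\eta_j\le\epsilon_k\le e_l$, we obtain

$$\|x_{j+1}-x_l\|^2+2\zeta_je_{j+1}\le\|x_j-x_l\|^2+C\zeta_je_l.$$

Sum over $l\le j<n$ and use $a/2\le2^k\zeta_j\le2b$. This gives

$$2^k\|x_n-x_l\|^2+\sum_{j=l+1}^ne_j\le C(n-l)e_l\qquad(l_0\le l<n\le2^{k+1}).$$

Lemma 2.3 therefore applies to the points $2^{k/2}x_j$, $l_0\le j\le2^{k+1}$, with $L\le2^{k+1}$. For all increasing indices $j_i$ in $[2^k,2^{k+1}]$, it yields

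$$\sum_i\|x_{j_i}-x_{j_{i-1}}\|^2\le Ce_{l_0}\le C\epsilon_k.\tag{3.15}$$

**Step 3: summation over the blocks.** Every increment has norm at most $2/m$, so we may discard the first one and assume $n_0\ge2$. Define $k_i$ by $2^{k_i}\le n_i<2^{k_i+1}$. The set $\mathcal K=\{k_0,\dots,k_N\}$ has at most $N+1$ elements.

By (3.15), the increments with $k_i=k_{i-1}$ contribute at most $C\sum_{k\in\mathcal K}\epsilon_k$ to (3.11). If $k_i>k_{i-1}$, then (3.13) gives

$$\|x_{n_i}-x_{n_{i-1}}\|^2\le3\|u^{k_i}-u^{k_{i-1}}\|^2+C(\epsilon_{k_i}+\epsilon_{k_{i-1}}).$$

Each $k\in\mathcal K$ occurs in at most two increments of this second kind. By Lemma 3.5(ii) and the thinness of $\{\epsilon_k\}$, the whole sum is at most $CN^\rho$. This proves (II). □

Put $p_*=2/(1-\rho)$. Thus $p_*=2$ if $F$ is a gradient, and $p_*=\pi/\arccos c$ otherwise.

**Corollary 3.1.** *Assume C1–C3, and let $\varepsilon>0$. The constants below depend on the same data as in the corresponding part of Theorem 3.1, and $C_p$ depends also on $p$.*

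(I) *Given $\chi:\mathbb N\to\mathbb N$, set $M_0=1$ and $M_{k+1}=G(M_k+\chi(M_k))$. For some $k\le1+C(D/\varepsilon)^{p_*}$, the set $\{x_n:M_k\le n\le M_k+\chi(M_k)\}$ has diameter at most $\varepsilon$.*

(II) *Under C4, the sequence $\{x_n\}_{n\ge1}$ has at most $C(D/\varepsilon)^{p_*}$ fluctuations of size $\varepsilon$. Moreover, for every $p>p_*$ and every subsequence,*

$$\sum_{i\ge1}\|x_{n_i}-x_{n_{i-1}}\|^p\le C_pD^p.$$

*If $F$ is a gradient, this holds also for $p=2$.*

*Proof.* (I) Suppose that the diameter exceeds $\varepsilon$ for $k=1,\dots,N$. Starting from $n_0=1$, choose $n_k\in[M_k,M_k+\chi(M_k)]$ with $\|x_{n_k}-x_{n_{k-1}}\|>\varepsilon/2$. These indices are $G$-separated. Hence $N\varepsilon^2/4\le CD^2N^\rho$, which gives $N\le C(D/\varepsilon)^{p_*}$.

(II) Applying (3.11) to the endpoints of $N$ fluctuations gives $N\varepsilon^2\le CD^2(2N)^\rho$, which is the first claim. It follows that the $N$th largest increment of a subsequence is at most $CDN^{-1/p_*}$. The $p$th powers of these bounds are summable for $p>p_*$. The last claim is (3.11) with $\rho=0$. □

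Part (I) is a rate of metastability in which the number of iterations of $\chi$ is polynomial in $1/\varepsilon$.

We next show that the exponents cannot be improved for any admissible parameters or any separation of the indices. The construction uses a screw line of von Neumann and Schoenberg [19].

**Theorem 3.2.** *Let $c\in(0,1)$, $\rho=\frac2\pi\arcsin c$ and $p_*=\pi/\arccos c$. Fix parameters of Algorithm 1 satisfying C1 and C3, and any $G:\mathbb N\to\mathbb N$. Take $g=0$ and $x_0=x_1=0$. There are a Hilbert space $H$ and a linear mapping $F$ of norm $c$ with the following properties.*

(i) *For every $N$, there are a convex quadratic $f$ and $G$-separated indices such that*

$$\|x_{n_i}-x_{n_{i-1}}\|\ge\tfrac12N^{-1/p_*}\qquad(i=1,\dots,N).$$

*In particular, the left side of (3.11) is at least $\frac14N^\rho$.*

(ii) *There are a convex quadratic $f$ and an infinite $G$-separated sequence of indices such that $\sum_i\|x_{n_i}-x_{n_{i-1}}\|^p=+\infty$ for every $p\in(0,p_*)$.*

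*In these examples $\nabla f$ is Lipschitz continuous, $S_*\ne\emptyset$, $\gamma_n\equiv\sigma$ and $D\le2/m+\sup_n\tau_n/\zeta_n$. The same statements hold with $\rho=0$ and $p_*=2$ for the gradient $F=cI$.*

*Proof.* Put $\nu=1-\rho=2/p_*$. We first construct $F$, with $\|A\|\le1$, and a curve $\xi:[0,1]\to H$ with $\xi(0)=0$ such that

$$\|\xi(r)-\xi(t)\|^2=(r-t)^\nu,\qquad\langle A\xi(t),\xi(r)-\xi(t)\rangle=0\qquad(0\le t\le r\le1).\tag{3.16}$$

For $F=cI$ and $\nu=1$, take $H=L^2(0,1)$ and $\xi(t)=\mathbf 1_{[0,t]}$.

For $\nu<1$, we use the classical formula

$$\int_0^\infty(1-e^{-its})s^{-1-\nu}\,ds=\frac{\Gamma(1-\nu)}\nu\,t^\nu e^{i\pi\nu/2}\qquad(t\ge0).$$

Let $\mathfrak m$ be the positive multiple of $s^{-1-\nu}ds$ for which

$$K(t):=\int_0^\infty(1-e^{-its})\,d\mathfrak m(s)=\frac{t^\nu e^{i\pi\nu/2}}{2c}.$$

Let $H$ be the complex space $L^2(\mathfrak m)$ with the real inner product $\operatorname{Re}\int x\bar y\,d\mathfrak m$. With $\varphi=\arcsin c$, define

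$$\xi(t)(s)=e^{its}-1,\qquad Ax=(\cos\varphi)e^{i\varphi}x,\qquad F=I-A.$$

Then $\|F\|=|1-(\cos\varphi)e^{i\varphi}|=\sin\varphi=c$. Since $\cos(\pi\nu/2)=c$, we have

$$\|\xi(r)-\xi(t)\|^2=2\operatorname{Re}K(r-t)=(r-t)^\nu.$$

Furthermore,

$$\int\xi(t)\,\overline{(\xi(r)-\xi(t))}\,d\mathfrak m=K(r)-K(t)-K(r-t)$$

is a real multiple of $e^{i\pi\nu/2}$. Because $\varphi+\pi\nu/2=\pi/2$, its product with $e^{i\varphi}$ is purely imaginary. This proves (3.16).

Now let $0=t_0\le t_1\le\dots\le1$ and tolerances $\varepsilon_k>0$ be given. We construct $f$ and $G$-separated indices with

$$\|x_{n_k}-\xi(t_k)\|<\varepsilon_k\qquad(k\ge0).\tag{3.17}$$

Let $V_k$ be the closed affine hull of $\xi([t_k,1])$. These sets decrease and contain $\xi(1)$. By (3.16), $\xi(t_k)=P_{V_k}F(\xi(t_k))$. For positive weights with $\sum_j\kappa_j\le2\delta/\sigma$, put

$$f_k=\frac12\sum_{j=0}^k\kappa_j\operatorname{dist}(\cdot,V_j)^2,\qquad f=\frac12\sum_{j=0}^\infty\kappa_j\operatorname{dist}(\cdot,V_j)^2.$$

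These are convex quadratics with $(2\delta/\sigma)$-Lipschitz gradients, so Linesearch 1 always returns $\sigma$.

We choose the weights inductively. Suppose that $\kappa_0,\dots,\kappa_k$ are fixed. The set of minimizers of $f_k$ is $V_k$, so Theorem 3.1 shows that the iterates for $f_k$ converge to $\xi(t_k)$. Choose $n_k$ so that (3.17) holds for these iterates, with $n_k>\max\{n_{k-1},G(n_{k-1})\}$ if $k\ge1$.

With step size $\sigma$, every operation in Algorithm 1 is Lipschitz continuous. In particular, the inertial term is the projection of $\mu(x_n-x_{n-1})$ onto the ball of radius $\tau_n$ about the origin. Also,

$$\|\nabla f(x)-\nabla f_k(x)\|\le\|x-\xi(1)\|\sum_{j>k}\kappa_j.$$

Hence there is $s_k>0$ such that the strict inequality (3.17) at index $k$ remains true for $f$ whenever $\sum_{j>k}\kappa_j\le s_k$. All these requirements are met by taking

$$\kappa_j=2^{-j-1}\min\{2\delta/\sigma,s_0,\dots,s_{j-1}\}.$$

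For this $f$, we have $\xi(1)\in S_*$. Thus

$$m\|x^*\|^2\le\langle Ax^*,x^*\rangle\le\langle Ax^*,\xi(1)\rangle\le\|x^*\|,$$

which gives the stated bound on $D$.

For (i), take $t_k=\min\{k/N,1\}$ and $\varepsilon_k=\frac14N^{-1/p_*}$. For (ii), take $\varepsilon_k=2^{-k}$ and let $t_k-t_{k-1}$ be proportional to $1/(k\log^2(k+1))$, with sum $1$. Both conclusions follow from (3.16) and (3.17). □

The last example shows that Theorem 3.1(II) fails for every slower power law.

**Example 3.1.** Let $H=\mathbb R$, $f=0$, $F\equiv1$, $\mu=0$ and $x_0=x_1=1$. Take $\zeta_n=(n+1)^{-r}$ with $0<r<1$, and $\tau_n=\zeta_n/n$. Divide $\mathbb N$ into consecutive stretches on each of which $\sum\zeta_n\in[3,4)$. Let $\alpha_n$ equal $0$ and $1$ on alternate stretches.

For $M\in\mathbb N$, take $g=\frac{\zeta_M}{4\sigma}|\cdot|$. Then $\gamma_n\equiv\sigma$, C1–C3 hold and $D=3$. By induction, $s_n=1-x_n$ satisfies

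$$s_{n+1}=(1-\zeta_n)s_n+\tfrac14(1+\alpha_n)\zeta_M\in[0,\tfrac12]\qquad(n\le M).$$

For $3M/4\le n\le M$, we have $\frac34\zeta_n\le\zeta_M\le\zeta_n$. Consider a stretch contained in this range. If $\alpha_n=0$ on it, then it ends with $s_n\le\frac14(1+e^{-3})<0.27$. If $\alpha_n=1$ on it, then it ends with $s_n\ge\frac38(1-e^{-3})>0.35$.

The number of such stretches tends to infinity with $M$. Hence the number of fluctuations of size $0.08$ has no bound independent of $g$.

## 4. Applications to Data Classification Problems

In [4], Algorithm 1 is used to train an extreme learning machine [9]. For two classes, let $\mathbf H\ne0$ be the matrix of hidden layer outputs and let $\mathbf T$ be the vector of labels $\pm1$. The output weights solve (1.1) with

$$f(x)=\|\mathbf Hx-\mathbf T\|_2^2,\qquad g(x)=\kappa\|x\|_1,\qquad\kappa>0.$$

The experiments there use $F(x)=0.99x$, $\zeta_n=1/(100n)$ and $\tau_n$ proportional to $n^{-2}$.

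These choices satisfy C1, C3 and C4. Since $\nabla f$ is $2\|\mathbf H\|^2$-Lipschitz, every trial step not exceeding $\delta/\|\mathbf H\|^2$ passes (1.2). Thus C2 holds with $\gamma=\min\{\sigma,\theta\delta/\|\mathbf H\|^2\}$. The mapping $F$ is a gradient, so Theorem 3.1(II) gives

$$\sum_{i\ge1}\|x_{n_i}-x_{n_{i-1}}\|^2\le CD^2\tag{4.1}$$

along every subsequence.

This limits how often the classifier can reverse a confident prediction during training. A sample with hidden layer output $\mathbf h$ has score $\langle\mathbf h,x_n\rangle$ at iteration $n$. Suppose that its scores at $n_0<\dots<n_N$ alternate in sign and have absolute value at least $\varepsilon$. Each increment in (4.1) then has norm at least $2\varepsilon/\|\mathbf h\|$, and so

$$N\le\frac{CD^2\|\mathbf h\|^2}{4\varepsilon^2}.$$

The training data, the number of hidden nodes and $\kappa$ affect the factor $CD^2$ only through $\|\mathbf H\|$ and $D$. This is a worst-case statement, and we have not optimized its constant.

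## 5. Conclusions

We have strengthened the convergence theorem of [4] to the uniform inequality (1.4), without changing the algorithm. Under C1–C3 the inequality holds along separated indices, and under C4 it holds along all indices. In the latter case, for $0<c<1$, the worst-case number of fluctuations of size $\varepsilon$ has exact order $\varepsilon^{-\pi/\arccos c}$ over all $c$-contractions, and exact order $\varepsilon^{-2}$ over those that are gradients.

Two questions are left open. We do not know whether the sum in Corollary 3.1(II) is finite at $p=p_*$ when $F$ is not a gradient. We also do not know whether a bound of the form (3.11) holds along all indices without C2.
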